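# Semidefinite Relaxation Is Tight for Synchronization on Every Graph of Small Effective Resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the semidefinite relaxation of maximum likelihood estimation for $n$ unknown orthogonal or unitary matrices whose ratios are observed, in Gaussian noise, along the edges of an arbitrary graph. Each edge is viewed as a resistor equal to its noise variance. We prove that the relaxation is tight with high probability whenever all effective resistances are at most $c/\log n$, and that this order cannot be improved. No expansion, regularity or degree condition is needed. For the complete graph we recover the known guarantee. For the square grid the admissible noise level rises from order $1/n$ to order $1/\log n$. Under the same condition, the estimate of every pairwise ratio is approximately Gaussian and attains the minimax risk, including its leading constant.

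## 1. Introduction

We study the recovery of $n$ phases, rotations or unitary matrices from noisy measurements of some of their ratios. This task is known as group synchronization. It is a basic model of learning from pairwise data, with applications in imaging, computer vision and robotics [1–3]. Its maximum likelihood (ML) problem is nonconvex. Nevertheless, a semidefinite program (SDP) is routinely observed to return the exact ML estimate, even on poorly connected measurement graphs [2, 3].

This tightness is well understood when all pairs are measured. For phases with noise level $\sigma$, it was proved for $\sigma\lesssim n^{1/4}$ in [4] and for $\sigma\lesssim\sqrt{n/\log n}$ in [5]. The leave-one-out argument of [5] was extended to orthogonal matrices in [6].

For continuous groups on general graphs, the quantitative guarantees known to us compare the noise with the algebraic connectivity $\lambda_2$. They require residual angles of order $\lambda_2/d_{\max}$, where $d_{\max}$ is the maximum degree [3], or a noise matrix of operator norm $O(\lambda_2/\sqrt n)$ [7]. On a square grid, this confines $\sigma$ to $O(1/n)$. Synchronization of signs [8, 9] is easier, because there the estimate can equal the truth exactly.

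A similar gap exists for accuracy. The Cramér–Rao bound is governed by effective resistances on every graph [10], but the exact minimax results of [11] concern Erdős–Rényi graphs.

This paper addresses both gaps with a single condition. Let $\rho$ be the largest effective resistance between two nodes. If $\rho\log n$ is below a constant, we show that the SDP is tight with probability at least $1-n^{-10}$. We also show that, for every pair of nodes, the ML estimate has minimax risk up to a factor $1+O(\sqrt{\rho\log n})$.

The dual certificate we use is standard [2, 4], and our normalization by the Laplacian comes from spectral sparsification [12]. The difficulty is that the certificate is evaluated at the ML estimate, which depends on the noise. We handle this by constructing a seminorm in which a bound on the certificate implies a much smaller bound on its derivative in a random direction. Gaussian concentration and a continuity argument in the noise level then replace the leave-one-out analysis.

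*Notation.* Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, and let $\mathcal U$ be the group of $d\times d$ orthogonal or unitary matrices, respectively. We use $\langle X,Y\rangle:=\operatorname{Re}\operatorname{tr}(X^HY)$, the associated Euclidean norm $|X|$, and the operator norm $\|X\|$.

The space $\mathfrak u$ of skew-Hermitian matrices over $\mathbb F$ has real dimension $D=d(d-1)/2$ or $D=d^2$. We fix an orthonormal basis $J_1,\dots,J_D$ of it, and put $\operatorname{sk}X:=(X-X^H)/2$.

A standard Gaussian has independent $\mathcal N(0,1)$ real coordinates. We write $\mathrm E_p[X]:=(\mathrm E|X|^p)^{1/p}$. Constants $c,C>0$ depend only on $d$, and $C$ may change from line to line. The sum $\sum_{i<j}$ runs over edges, and $\sum_{(i,j)}$ runs over ordered pairs of adjacent nodes.

## 2. Problem Formulation

Let $\mathcal E$ be the edge set of a connected simple graph on $\{1,\dots,n\}$, $n\ge2$, with known weights $w_{ij}=w_{ji}>0$. For unknown $U_1,\dots,U_n\in\mathcal U$, we observe
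$$
Y_{ij}=U_iU_j^H+w_{ij}^{-1/2}\,\Xi_{ij},\qquad \{i,j\}\in\mathcal E. \tag{1}
$$
The matrices $\Xi_{ij}\in\mathbb F^{d\times d}$, $i<j$, are independent standard Gaussians, and $\Xi_{ji}:=\Xi_{ij}^H$.

Let $L$ be the weighted Laplacian with its last row and column removed. Define vectors in $\mathbb R^{n-1}$ by
$$
\phi_i:=L^{-1/2}e_i\ \ (i<n),\qquad \phi_n:=0,\qquad b_{uv}:=\phi_u-\phi_v .
$$
The effective resistance between $u$ and $v$ is $R_{uv}=|b_{uv}|^2$. With $\rho:=\max_{u,v}R_{uv}$, we have
$$
|\phi_i|^2\le\rho,\qquad |b_{ij}|^2\le\rho,\qquad \sum_{i<j}w_{ij}b_{ij}b_{ij}^T=I. \tag{2}
$$
Our only requirement on the graph is the following.

**Assumption 2.1.** *We have $\rho\log n\le c$ for a sufficiently small $c=c(d)$.*

The analysis uses two published inequalities. First, let $G=\sum_l\zeta_lG_l$, with fixed $k_1\times k_2$ matrices $G_l$ and independent real standard Gaussians $\zeta_l$. Put $v^2:=\max\{\|\mathrm EG^HG\|,\|\mathrm EGG^H\|\}$. Then $\mathrm P\{\|G\|\ge s\}\le(k_1+k_2)e^{-s^2/(2v^2)}$ [13, Thm. 1.5]. Integrating this tail gives, for $p\ge1$,
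$$
\mathrm E_p[\|G\|]\le Cv\sqrt{p+\log(k_1+k_2)}. \tag{3}
$$

Second, let $f$ be a locally Lipschitz, integrable function of a standard Gaussian vector $\Xi$, with values in a finite-dimensional space carrying a seminorm $\nu$. Let $\dot f$ be its derivative at $\Xi$ in the direction of an independent copy $\Xi'$. The Maurey–Pisier inequality [14, Thm. 2.2] states that
$$
\mathrm E_p[\nu(f-\mathrm Ef)]\le\tfrac\pi2\,\mathrm E_p[\nu(\dot f)]. \tag{4}
$$

## 3. Semidefinite Relaxation on General Graphs

### 3.1. The Estimator and Its Certificate

An ML estimate $\widehat U$ is any measurably chosen minimizer of $\sum_{i<j}w_{ij}|Y_{ij}-V_iV_j^H|^2$ over $V\in\mathcal U^n$. Stack the $V_i$ into an $nd\times d$ matrix. Let $M$ have blocks $w_{ij}Y_{ij}$ on adjacent pairs and zero blocks elsewhere. The ML problem is then to maximize $\langle M,VV^H\rangle$, and its relaxation is
$$
\max\ \langle M,X\rangle\quad\text{subject to}\quad X\succeq0,\quad X_{ii}=I\ \text{ for all } i. \tag{5}
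$$
We call (5) *tight* if its only solution is $\widehat U\widehat U^H$.

**Algorithm 1.** Given the measurements and weights:

- **Step 1:** Form $M$ and solve (5).
- **Step 2:** If the solution has rank $d$, return its last block column. Otherwise report failure.

Replacing $Y_{ij}$ by $U_i^HY_{ij}U_j$ preserves the noise distribution and conjugates the solutions of (5). For the analysis we may therefore take all $U_i=I$. We remove the global ambiguity by requiring $V_n=I$.

An *array* is a family $B=(B_{ij})$ of $d\times d$ matrices indexed by ordered adjacent pairs. For an array $B$, define
$$
H(B):=\sum_{(i,j)}\phi_ib_{ij}^T\otimes B_{ij}.
$$
The noiseless array $A^0_{ij}:=w_{ij}I$ satisfies $H(A^0)=I$ by (2). With a candidate $V$ we associate
$$
A_{ij}:=V_i^HM_{ij}V_j,\qquad \Lambda_i:=\sum_jA_{ij}.
$$
We call $V$ *critical* if every $\Lambda_i$ is Hermitian. Since $\sum_i\Lambda_i$ is always Hermitian, it suffices to check this for $i<n$.

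**Proposition 3.1.** *If $V$ is critical, then $H(A)$ is Hermitian. If in addition $H(A)\succ0$, then $VV^H$ is the unique solution of (5).*

*Proof.* The block matrix $S:=\operatorname{diag}(\Lambda_i)-A$ is Hermitian and annihilates $\mathbf 1\otimes\mathbb F^d$. With $\Phi:=(\phi_1,\dots,\phi_n)$, we have
$$
H(A)=(\Phi\otimes I)\,S\,(\Phi^T\otimes I).
$$
Thus $H(A)\succ0$ implies that $S\succeq0$, with kernel exactly $\mathbf 1\otimes\mathbb F^d$.

For feasible $X$, put $\widetilde X_{ij}:=V_i^HX_{ij}V_j$. Then $\langle M,X\rangle=\sum_i\operatorname{tr}\Lambda_i-\langle S,\widetilde X\rangle$. The last inner product is nonnegative. It vanishes exactly when the range of $\widetilde X$ lies in the kernel of $S$, that is, when all blocks of $\widetilde X$ equal $I$. ∎

### 3.2. Sensitivity to the Noise

Fix $p\ge10\log n$ and put $\varepsilon:=\sqrt{\rho p}$. We assume that $\varepsilon\le\varepsilon_0$ for a sufficiently small $\varepsilon_0=\varepsilon_0(d)$.

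*A seminorm that is stable under random multipliers.* Differentiating $H(A)$ will bring in the rectangular matrix
$$
Q(B):=\rho^{-1/2}\sum_{(i,j)}(\phi_i\otimes b_{ij})\,b_{ij}^T\otimes B_{ij}.
$$
Differentiating $Q(A)$, in turn, multiplies the entries of $A$ by a Gaussian field. We therefore control all repeated multiplications at once.

Let $\gamma$ be standard Gaussian in $\mathbb R^{n-1}$. According to one fair coin, set either $g_{ij}:=\phi_i^T\gamma/(2e\varepsilon)$ for all $(i,j)$, or $g_{ij}:=\phi_j^T\gamma/(2e\varepsilon)$ for all $(i,j)$. Since
$$
\mathrm E\max_i|\phi_i^T\gamma|^p\le n\varepsilon^p\le(e\varepsilon)^p, \tag{6}
$$
we have $\mathrm E\|g\|_\infty^p\le2^{-p}$. Let $m^{(k)}$ be the entrywise product of $k$ independent copies of $g$, with $m^{(0)}\equiv1$. Then
$$
\sum_{k\ge0}\mathrm E\|m^{(k)}\|_\infty^p\le2. \tag{7}
$$
Writing $m\circ B:=(m_{ij}B_{ij})$, define
$$
q(B):=\Big(\sum_{k\ge0}\mathrm E\,\|Q(m^{(k)}\circ B)\|^p\Big)^{1/p},
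$$
where the expectation is over the multipliers only. By (7) and Minkowski's inequality, $q$ is a finite, deterministic seminorm. Keeping only the term $k=0$, and shifting the index $k$, respectively, give
$$
\|Q(B)\|\le q(B),\qquad \mathrm E\,q(g\circ B)^p\le q(B)^p. \tag{8}
$$

Suppose that $B_{ij}=\beta_{ij}I$ with real $\beta_{ij}=\beta_{ji}$ and $|\beta_{ij}|\le\delta w_{ij}$. Then
$$
\|H(B)\|\le\delta,\qquad q(B)\le4\delta. \tag{9}
$$
The first bound follows from $H(B)=\sum_{i<j}\beta_{ij}b_{ij}b_{ij}^T\otimes I$. For the second, use the inequality
$$
\Big\|\sum_lx_ly_l^T\Big\|^2\le\Big\|\sum_lx_lx_l^T\Big\|\,\Big\|\sum_ly_ly_l^T\Big\|
$$
together with $\phi_i\phi_i^T\preceq\rho I$ and (2). This gives $\|Q(m\circ B)\|\le2\delta\|m\|_\infty$, and (7) applies.

We measure the deviation $F:=\big(A-A^0,(V_i-I)_i\big)$ from the noiseless case by the seminorm
$$
\nu(F):=\|H(A-A^0)\|+q(A-A^0)+\max_i\|V_i-I\|.
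$$
Let $\mathcal D$ be the set of noise values $\Xi$ for which some critical $V$ has $\nu(F)<1/2$. On $\mathcal D$,
$$
\|H(A)-I\|<1/2,\qquad q(A)\le5. \tag{10}
$$
By Proposition 3.1, the SDP is tight on $\mathcal D$ and this $V$ is unique. Hence $V$, $A$ and $F$ are well-defined functions on $\mathcal D$.

*Differentiating the estimate.* Perturb $\Xi\in\mathcal D$ in a direction $\Xi'$. Write $N_{ij}:=V_i^H\Xi'_{ij}V_j$ and $\dot V_i=V_i\Omega_i$, where $\Omega_i\in\mathfrak u$ and $\Omega_n=0$. Then
$$
\dot A_{ij}=\sqrt{w_{ij}}\,N_{ij}+A_{ij}\Omega_j-\Omega_iA_{ij}. \tag{11}
$$
Since $\operatorname{sk}(\Omega_i\Lambda_i)=\operatorname{sk}(\Lambda_i\Omega_i)$, the linearized criticality equations are
$$
\operatorname{sk}(S\Omega)_i=\sum_j\sqrt{w_{ij}}\operatorname{sk}N_{ij}.
$$
Substitute $\Omega=(\Phi^T\otimes I)\Gamma$ with $\Gamma\in\mathfrak u^{n-1}$, and multiply by $\Phi\otimes I$. With $\operatorname{sk}$ applied blockwise, the equations become
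$$
\mathcal H\Gamma:=\operatorname{sk}(H(A)\Gamma)=Z(N),\qquad Z(N):=\sum_{i<j}\sqrt{w_{ij}}\;b_{ij}\otimes\operatorname{sk}N_{ij}. \tag{12}
$$
The operator $\mathcal H$ on $\mathfrak u^{n-1}$ satisfies $\|\mathcal H-I\|\le\|H(A)-I\|<1/2$, so it is invertible. By the implicit function theorem and the uniqueness of $V$, the set $\mathcal D$ is open and $F$ is smooth on it. Its derivative is given by (11) and (12).

The central estimate is the following.

**Proposition 3.2.** *Fix $\Xi\in\mathcal D$ and $\mathcal E'\subseteq\mathcal E$. Let $\Xi'$ be standard Gaussian on $\mathcal E'$ and zero on the other edges. Put $\kappa^2:=\|\sum_{\mathcal E'}w_{ij}b_{ij}b_{ij}^T\|$. Then*
$$
\mathrm E_p[\nu(\dot F)]\le C\kappa\varepsilon.
$$

*Proof.* As $V$ is fixed, $N$ has the same law as $\Xi'$. By (12), $\Gamma$ is centered Gaussian with covariance at most $4\kappa^2I$. Write
$$
\Gamma=\sum_\alpha\gamma^\alpha\otimes J_\alpha,\qquad \omega_i^\alpha:=\phi_i^T\gamma^\alpha,\qquad\text{so that}\quad \Omega_i=\sum_\alpha\omega_i^\alpha J_\alpha .
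$$
Adding an independent Gaussian and applying Jensen's inequality shows that
$$
\mathrm E\,\varphi(\gamma^\alpha)\le\mathrm E\,\varphi(2\kappa\gamma)\quad\text{for every convex }\varphi\ge0. \tag{13}
$$
Multiplying an array by $J_\alpha$ on one side multiplies $H$ and $Q$ on the same side by the contraction $I\otimes J_\alpha$. In view of (11), it is thus enough to consider the arrays $(\sqrt{w_{ij}}N_{ij})$, $(\omega_iA_{ij})$ and $(\omega_jA_{ij})$, where $\omega=\omega^\alpha$. We treat the three parts of $\nu$ in turn.

**(i) The node part.** By (6) and (13), $\mathrm E_p[\max_i\|\dot V_i\|]\le C\kappa\varepsilon$.

**(ii) The part $q$.** Let $B$ be either $(\omega_iA_{ij})$ or $(\omega_jA_{ij})$. By (13), the definition of $g$, and (8),
$$
\mathrm E\,q(B)^p\le2(4e\kappa\varepsilon)^p\,\mathrm E\,q(g\circ A)^p\le2(4e\kappa\varepsilon)^pq(A)^p .
$$
By (10), this is at most $(C\kappa\varepsilon)^p$.

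For the remaining array, fix a multiplier $m$. Split $Q(m\circ\sqrt wN)$ according to the two edge orientations and the real coordinates of $N$. Up to a constant tensor factor of norm one, each piece has the form
$$
\rho^{-1/2}\sum_{\mathcal E'}\zeta_{ij}\sqrt{w_{ij}}\,m_{ij}(\phi_i\otimes b_{ij})b_{ij}^T,
$$
with independent standard Gaussians $\zeta_{ij}$. By (2), both variance matrices in (3) have norm at most $\rho\kappa^2\|m\|_\infty^2$. Hence
$$
\mathrm E_p[\|Q(m\circ\sqrt wN)\|]\le C\kappa\varepsilon\|m\|_\infty .
$$
Summing with (7), we conclude that $\mathrm E_p[q(\dot A)]\le C\kappa\varepsilon$.

**(iii) The part $H$.** The matrix $H(A)$ is Hermitian throughout $\mathcal D$, so $H(\dot A)$ is a Hermitian Gaussian matrix. By (3), it suffices to show that
$$
\mathrm E|H(\dot A)x|^2\le C\rho\kappa^2\quad\text{for every fixed unit vector }x. \tag{14}
$$
We verify this bound for the arrays $\sqrt wN$, $((\omega_i-\omega_j)A_{ij})$ and $(\omega_iA_{ij})$, from which (14) follows by the triangle inequality.

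For the first array, each edge orientation contributes a sum of independent centered vectors. Its second moment is at most
$$
C\rho\sum_{\mathcal E'}w_{ij}|(b_{ij}^T\otimes I)x|^2\le C\rho\kappa^2 .
$$

For the second array, $\omega_i-\omega_j=b_{ij}^T\gamma^\alpha$. By (13), the second moment is at most $4\kappa^2\rho\,|Q(A)x|^2$. This is at most $C\rho\kappa^2$ by (8) and (10).

For the third array, we use the following inequality for real numbers $s_i$:
$$
\Big|\sum_is_i\phi_i\phi_i^T\Big|\le2\sqrt\rho\,|y|,\qquad y:=\sum_is_i\phi_i. \tag{15}
$$
To prove it, note that (2) gives $y=\sum_i\phi_i\sum_jw_{ij}b_{ij}^Ty$. The vectors $\phi_1,\dots,\phi_{n-1}$ are linearly independent, so $s_i=\sum_jw_{ij}b_{ij}^Ty$ for $i<n$. Consequently,
$$
\sum_is_i\phi_i\phi_i^T=\sum_{i<j}w_{ij}(b_{ij}^Ty)\big(\phi_ib_{ij}^T+b_{ij}\phi_j^T\big).
$$
For any vectors $z_{ij}$, the identity in (2) implies $|\sum_{i<j}\sqrt{w_{ij}}\,z_{ij}b_{ij}^T|^2\le\sum_{i<j}|z_{ij}|^2$. Each of the two sums above therefore has norm at most $\sqrt\rho\,|y|$, which proves (15).

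Now put $s_i:=\sum_j(b_{ij}^T\otimes A_{ij})x\in\mathbb F^d$, so that $H(A)x=\sum_i\phi_i\otimes s_i$. Applying (13), and then (15) to each real coordinate, gives
$$
\mathrm E\Big|\sum_i\omega_i\,\phi_i\otimes s_i\Big|^2\le4\kappa^2\Big|\sum_i\phi_i\otimes\phi_i\otimes s_i\Big|^2\le16\rho\kappa^2|H(A)x|^2 .
$$
Together with (10), this completes the proof of (14). ∎

### 3.3. Performance Analysis

It remains to show that the noise lies in $\mathcal D$ with high probability. We first prove that a truncated version of $F$ is concentrated and then locate its mean. Finally, we increase the noise level continuously from zero.

*Concentration of the truncated deviation.* Put $h:=\min\{\nu(F),1/3\}$ on $\mathcal D$ and $h:=1/3$ elsewhere. Let $\chi:=\min\{1,4-12h\}$. Thus $\chi=1$ when $h\le1/4$, and $\chi=0$ when $h=1/3$.

Since $\mathcal U^n$ is compact, the set $\{\Xi\in\mathcal D:\nu(F)\le1/3\}$ is closed. Outside this set, $h$ is constant and $\chi$ vanishes. Therefore $h$ and $\chi F$, the latter extended by zero, are locally Lipschitz on the whole noise space. Almost everywhere,
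$$
|\dot h|+|\dot\chi|+\nu\big((\chi F)^{\boldsymbol\cdot}\big)\le C\,\mathbf 1_{\mathcal D}\,\nu(\dot F).
$$

Let $t\in[0,1]$, evaluate all functions at $t\Xi$ with $\Xi$ standard Gaussian, and write $\mu(t):=\mathrm Eh$. We combine (4) with Proposition 3.2 for $\mathcal E'=\mathcal E$, where $\kappa=1$. This yields, uniformly in $t$,
$$
\mathrm E_p[h-\mu(t)]\le C\varepsilon,\qquad \mathrm E_p\big[\nu(\chi F-\mathrm E[\chi F])\big]\le C\varepsilon. \tag{16}
$$

*Locating the mean.* Conjugating all $\Xi_{ij}$ by one matrix of $\mathcal U$ preserves their joint law. It conjugates every block of $F$ by that matrix and leaves $\mathcal D$ and $h$ unchanged. The same holds for entrywise complex conjugation. Hence
$$
\mathrm E[\chi(V_i-I)]=a_iI,\qquad \mathrm E[\chi(A_{ij}-w_{ij}I)]=\beta_{ij}I,
$$
with real numbers $a_i$ and $\beta_{ij}=\beta_{ji}$.

For $W\in\mathcal U$ we have $\operatorname{Re}\operatorname{tr}(W-I)=-|W-I|^2/2$. Moreover, $\|V_i-I\|\le h$ wherever $\chi>0$. Taking traces therefore gives $|a_i|\le\mathrm Eh^2/2$ and
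$$
d\,\beta_{ij}=-\tfrac12w_{ij}\,\mathrm E\big[\chi|V_i-V_j|^2\big]+t\sqrt{w_{ij}}\;\mathrm E\langle P,\Xi_{ij}\rangle,\qquad P:=\chi V_iV_j^H .
$$
The first term has absolute value at most $2d\,w_{ij}\mathrm Eh^2$.

For the second term, let $\Xi'$ be an independent standard Gaussian supported on the single edge $\{i,j\}$. Gaussian integration by parts gives $\mathrm E\langle P,\Xi_{ij}\rangle=t\,\mathrm E\langle\dot P,\Xi'_{ij}\rangle$. Here $|\dot P|\le C\mathbf 1_{\mathcal D}\nu(\dot F)$, and Proposition 3.2 applies with $\kappa\le\sqrt{w_{ij}\rho}$. By Cauchy–Schwarz, the second term has absolute value at most $Cw_{ij}\sqrt\rho\,\varepsilon$.

Thus $|\beta_{ij}|\le Cw_{ij}(\mathrm Eh^2+\varepsilon)$, and (9) gives
$$
\nu(\mathrm E[\chi F])\le C(\mathrm Eh^2+\varepsilon). \tag{17}
$$

*Increasing the noise level.* Considering the cases $h\le1/4$ and $h>1/4$ shows that $h\le\nu(\chi F)+4h^2$ everywhere. By (16), we also have $\mathrm Eh^2\le\mu(t)^2+C\varepsilon^2$. Taking expectations and using (16) and (17), we obtain a constant $C_0$ such that
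$$
\mu(t)\le C_0\big(\varepsilon+\mu(t)^2\big)\qquad\text{for all }t\in[0,1].
$$
If $4C_0^2\varepsilon<1$, this inequality excludes the value $\mu(t)=2C_0\varepsilon$. The function $\mu$ is continuous by dominated convergence, and $\mu(0)=0$. Hence $\mu(1)<2C_0\varepsilon$.

From now on, $t=1$. By (16) and Markov's inequality, there is a constant $C_1$ such that
$$
\mathrm E_p[h]\le C_1\varepsilon,\qquad \mathrm P(\mathcal B)\le(4C_1\varepsilon)^p,\qquad \mathcal B:=\{h\ge1/4\}. \tag{18}
$$
We choose $\varepsilon_0$ so that $4C_1\varepsilon_0\le1/e$. Outside $\mathcal B$, the SDP is tight.

*The error for one pair.* Fix any two nodes $u\ne v$. Put
$$
\Delta:=\widehat U_u\widehat U_v^H-I,\qquad T:=(b_{uv}^T\otimes I)Z(\Xi).
$$
By (2), $T$ is centered Gaussian on $\mathfrak u$ with covariance $R_{uv}I$.

Comparing the ML objective with its value at the truth gives $\sum_{i<j}w_{ij}|\widehat U_i-\widehat U_j|^2\le4\sum_{i<j}|\Xi_{ij}|^2$. The variational characterization of effective resistance then yields $|\Delta|^2\le4R_{uv}\sum_{i<j}|\Xi_{ij}|^2$. Since $p/4\ge1+\log n$, Cauchy–Schwarz and (18) imply
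$$
\mathrm E_2[\mathbf 1_{\mathcal B}\Delta]\le Cn\sqrt{R_{uv}}\;\mathrm P(\mathcal B)^{1/4}\le C\varepsilon\sqrt{R_{uv}}. \tag{19}
$$

Consider the locally Lipschitz function $G:=\chi\Delta-T$. Its derivative is
$$
\dot G=\dot\chi\,\Delta-(1-\chi)\dot T+\chi(\dot\Delta-\dot T).
$$
The first two terms vanish outside $\mathcal B$. By Proposition 3.2, (18) and (19), their $\mathrm E_2$-norms are at most $C\varepsilon\sqrt{R_{uv}}$. For the third term, (12) gives
$$
\dot\Delta=V_u\big[(b_{uv}^T\otimes I)\,\mathcal H^{-1}Z(N)\big]V_v^H .
$$
Where $\chi>0$, each of the maps $\Xi'\mapsto N$, $\mathcal H^{-1}$ and $W\mapsto V_uWV_v^H$ is within $2h$ of the identity in operator norm. The map $Z$ is a contraction. Thus $\Xi'\mapsto\dot\Delta-\dot T$ has operator norm at most $Ch\sqrt{R_{uv}}$ and rank at most $2d^2$. By (18), $\mathrm E_2[\dot G]\le C\varepsilon\sqrt{R_{uv}}$. By (4), the same bound holds for $\mathrm E_2[G-\mathrm EG]$.

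By the symmetry used above, $\mathrm EG=\mathrm E[\chi\Delta]$ is a real multiple of $I$. Taking its trace gives
$$
|\mathrm EG|=\frac{\mathrm E[\chi|\Delta|^2]}{2\sqrt d}\le\mathrm E\big[h|\Delta|\big]\le C\varepsilon\big(\mathrm E_2[\Delta-T]+\sqrt{DR_{uv}}\big).
$$
We insert these bounds and (19) into $\Delta-T=(1-\chi)\Delta+(G-\mathrm EG)+\mathrm EG$. For small $\varepsilon_0$, the term $C\varepsilon\,\mathrm E_2[\Delta-T]$ can be absorbed on the left, which leaves
$$
\mathrm E_2[\Delta-T]\le C\varepsilon\sqrt{R_{uv}}. \tag{20}
$$

*The main result.* Set $c:=\varepsilon_0^2/10$. Under Assumption 2.1, both $p=10c/\rho$ and $p=10\log n$ are admissible. We use the first choice in (18) and the second in (20). Undoing the normalization $U_i=I$ proves the following theorem.

**Theorem 3.3.** *Consider the model (1) on any connected weighted graph that satisfies Assumption 2.1.*

*(a) The SDP (5) is tight with probability at least $1-e^{-10c/\rho}\ge1-n^{-10}$.*

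*(b) For every pair $u\ne v$, there is a centered Gaussian $T_{uv}$ on $\mathfrak u$, linear in the noise and with covariance $R_{uv}I$, such that*
$$
\mathrm E_2\big[U_u^H\widehat U_u\widehat U_v^HU_v-I-T_{uv}\big]\le C\sqrt{\rho\log n}\,\sqrt{R_{uv}} .
$$
*In particular, if $D\ge1$, then*
$$
\mathrm E\big|\widehat U_u\widehat U_v^H-U_uU_v^H\big|^2=\big(1+O(\sqrt{\rho\log n})\big)\,DR_{uv}.
$$

Outside $\mathcal B$ we have $\|V_i-I\|<1/4$, so every $V_i$ lies in the identity component of $\mathcal U$. If the unknowns are rotations, Algorithm 1 therefore also solves the ML problem over $SO(d)$, with the probability in (a).

## 4. Optimality and Examples

The risk in Theorem 3.3 cannot be improved, even by a biased estimator of unlimited computational cost. The following bound is a minimax counterpart of the Cramér–Rao bound in [10]. Its proof is a van Trees argument [15].

**Proposition 4.1.** *On any connected graph, for $D\ge1$ and $u\ne v$, every estimator $\widehat X$ satisfies*
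$$
\sup_U\ \mathrm E\big|\widehat X-U_uU_v^H\big|^2\ge\frac{DR_{uv}}{(1+\sqrt{DR_{uv}})^2}.
$$

*Proof.* After projecting onto the convex hull of $\mathcal U$, we may assume that $\widehat X$ is bounded. Draw the $U_i$ independently from Haar measure. Put $W:=U_u^H\widehat XU_v$ and $r:=\mathrm E_2[W-I]$, so that $r^2$ is the Bayes risk of $\widehat X$.

The function $f_i:=b_{iv}^Tb_{uv}/R_{uv}$ satisfies $f_u=1$, $f_v=0$ and $\sum_{i<j}w_{ij}(f_i-f_j)^2=1/R_{uv}$. The flow $U_i\mapsto U_ie^{sf_iJ_\alpha}$ preserves the prior. Its score at $s=0$ is
$$
\zeta_\alpha=\sum_{i<j}\sqrt{w_{ij}}\,(f_i-f_j)\,\langle\Xi_{ij},U_iJ_\alpha U_j^H\rangle,
$$
which has mean zero and variance $1/R_{uv}$. Since $\mathrm EW$ is constant along the flow, differentiation gives $\mathrm E[\zeta_\alpha(W-I)]=J_\alpha\mathrm EW$. Take the inner product with $J_\alpha$, sum over $\alpha$, and apply Cauchy–Schwarz. This yields $r\sqrt{D/R_{uv}}\ge D(1-r)$, which is the claim. ∎

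The logarithm in Assumption 2.1 is also necessary.

**Proposition 4.2.** *There are constants $k,C',c'$, depending only on $d$, with the following property. Let $n=1+\ell(k-1)$ with an integer $\ell\ge2$, and let $C'/\log n\le\rho\le1$. Then there is a graph on $n$ nodes, with largest effective resistance $\rho$, on which (5) is tight with probability at most $e^{-c'\sqrt n}$.*

*Proof.* Choose $d\times(d+1)$ matrices $B_1,\dots,B_k$ with orthonormal rows such that the only Hermitian $K$ with $B_iKB_i^H=0$ for all $i$ is $K=0$. Finitely many suffice, since every unit vector is the first row of such a matrix. Stack them into $B$, and let $\Pi$ project onto the orthogonal complement of the range of $B$.

On a $k$-clique with equal weights, consider the data $Y_{ij}=-\Pi_{ij}$. Problem (5) then amounts to minimizing $\langle\Pi,X\rangle$, and $X=BB^H$ attains the value zero. If some $V\in\mathcal U^k$ also attained zero, we would have $V=BW$ for a $(d+1)\times d$ matrix $W$. Then $B_i(WW^H-I)B_i^H=0$ for all $i$, so $WW^H=I_{d+1}$, which is impossible. The relaxation therefore has a strict gap. By continuity, the gap persists on a fixed open ball of data.

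Now join $\ell$ such cliques at one common node, and give every edge the weight $4/(k\rho)$. The largest effective resistance is $\rho$. By the form of the Gaussian density, the data of each clique fall into the ball with probability at least $e^{-C/\rho}$, independently across cliques.

The relaxed and unrelaxed optimal values are both additive over the cliques, because Gram representations can be aligned at the common node by isometries. A gap on one clique thus rules out tightness. The probability of tightness is at most $\exp(-\ell e^{-C/\rho})$, and $C'=2C$ gives the claim. ∎

To illustrate Theorem 3.3, let every edge have noise variance $\sigma^2$. The table uses standard resistance estimates, with those for grids taken from [16]. Here $\lambda_2$ refers to the unweighted Laplacian.

| Graph on $n$ nodes | $\rho/\sigma^2$ | The SDP is tight for |
|---|---|---|
| Complete graph | $2/n$ | $\sigma\lesssim\sqrt{n/\log n}$ |
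| Any connected graph | $\le2/\lambda_2$ | $\sigma\lesssim\sqrt{\lambda_2/\log n}$ |
| Cubic grid | $O(1)$ | $\sigma\lesssim1/\sqrt{\log n}$ |
| Square grid | $O(\log n)$ | $\sigma\lesssim1/\log n$ |

For fixed $d$, the first row agrees with [5, 6]. On the cubic and square grids, the conditions of [3, 7] allow at most $\sigma\lesssim n^{-2/3}$ and $\sigma\lesssim n^{-1}$, respectively. On Erdős–Rényi graphs, [11] obtains the minimax constant for the average loss without our logarithmic restriction on the noise. Theorem 3.3 instead covers every individual pair on every graph satisfying Assumption 2.1.

Our analysis uses Gaussian noise, and we have not optimized the dependence on $d$. Proposition 4.2 shows that Assumption 2.1 is optimal among conditions on $\rho$ and $n$ alone. Particular graphs, such as trees, can remain tight beyond it.
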